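# A sharp threshold for complete stable matchings in random one-to-one Student-Project Allocation with ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Student-Project Allocation problem with ties (SPA-ST), it is NP-hard to decide whether a stable matching can assign every student, even if each lecturer offers one project and all capacities are 1. We study random instances of this one-to-one case. There are $n$ students and $n$ projects, each pair is acceptable independently with probability $d/n$, lists are ordered at random, and each entry is tied with the next with a fixed probability $t\in(0,1)$. Without ties, a complete stable matching is known to need $d$ of order $\ln^2 n$. We show that with ties the threshold drops to $\ln n/\xi(t)$, for an explicit $\xi(t)\in(0,1)$.

Let $d=c\ln n$ with $c$ fixed. The following hold with high probability. If $c\,\xi(t)>1$, a polynomial-time algorithm finds a complete stable matching. If $c\,\xi(t)<1$, a maximum stable matching leaves $n^{1-c\xi(t)+o(1)}$ students unassigned, and the algorithm attains this exponent. For every $c$, random tie-breaking leaves $n^{1-o(1)}$ students unassigned, and so does every stable matching if only one side has ties.

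## 1 Introduction

### 1.1 Background and motivation

A department that allocates projects centrally wants a stable allocation in which no student is left out. When preference lists are strict, all stable matchings have the same size, so the choice of algorithm cannot help. When lists contain ties, the sizes can differ. Deciding whether everyone can be assigned is then NP-complete, already in the one-to-one case known as Stable Marriage with Ties and Incomplete lists (SMTI) [9].

McDermid [14] and Király [11] gave $\frac32$-approximation algorithms for the maximum stable matching problem in SMTI. Cooper and Manlove [2] obtained this ratio for SPA-ST, and Csáji, Király and Yokoi [3] for general matroid constraints. No smaller constant is achievable under the Small Set Expansion Hypothesis [4].

Cooper and Manlove also experimented with random instances, in which each list entry is tied with the next with a given probability. The ratio $\frac32$ says little about these instances, since almost everyone is assigned. The informative quantity is the number of students left out. With 300 students, its mean value in a maximum stable matching fell from 16 to 0.5 as the tie probability rose from 0 to 0.5. It also fell quickly as lists lengthened. This raises the question studied here: *for a given probability of ties, how long must the lists be for a stable matching to assign everyone?* Gent and Prosser [8] had earlier studied the existence of such matchings in random SMTI instances by experiment.

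For strict preferences the answer is known. A perfect matching appears at average list length $d=\ln n$ [5], but a complete *stable* matching appears only at $d$ of order $\ln^2n$, as shown by Pittel [16] and by Potukuchi and Singh [17]. For lists of a common length $d$ with $1\ll d\ll\ln^2n$, Kanoria, Min and Qian [10] showed that $ne^{-(1+o(1))\sqrt d}$ agents remain unmatched. We know of no earlier result that locates the threshold when ties are present.

### 1.2 Our contribution

We answer the question for one-to-one instances with equal sides and independently acceptable pairs, as defined in Section 2. For $0<t<1$ put

$$\xi(t)=\frac{1-e^{-\rho}}{\rho},\qquad\text{where }\rho>0\text{ solves }\quad\frac{\rho}{4\sinh^2(\rho/2)}=\frac{t}{1-t}.\tag{1}$$

The left side of the second equation decreases from $\infty$ to $0$, so $\xi$ is well defined and increasing. Set $\xi(0)=0$. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

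**Theorem 1.** *Consider the random one-to-one instance with $n$ students, $n$ projects, average list length $d$, and fixed tie probabilities $t_s,t_l\in[0,1)$ for students and lecturers. Let $t=\min(t_s,t_l)$. There is a randomised polynomial-time algorithm that always returns a stable matching and for which the following hold.*

1. *Suppose that $t>0$, that $d\ge c\ln n$ for a constant $c>1/\xi(t)$, and that $d=o(\ln^2n)$. Then w.h.p. the algorithm assigns every student.*
2. *Suppose that $d=c\ln n$ for a constant $c>0$ with $c\,\xi(t)<1$. Then w.h.p. both a maximum stable matching and the algorithm's output leave $n^{1-c\xi(t)+o(1)}$ students unassigned.*

The threshold constant $1/\xi(t)$ is about $4.52$, $2.70$ and $1.54$ for $t=0.05$, $0.2$ and $0.5$. It tends to 1 as $t\to1$ and grows like $\ln(1/t)$ as $t\to0$.

Thus, with any fixed positive density of ties on both sides, stability costs only a constant factor in list length. At logarithmic list lengths below the threshold, choosing the tie-breaking well reduces the unassigned fraction from about $e^{-\sqrt d}$ to $e^{-(\xi(t)+o(1))d}$. The theorem is asymptotic. It is not a numerical prediction for the instances of [2], which also have spare capacity and projects of unequal popularity.

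### 1.3 Structure of this paper

Section 2 defines the model, and Section 3 analyses random tie-breaking. Section 4 presents the algorithm, whose correctness is proved in Section 5. Section 6 gives the matching lower bound. Section 7 lists open questions.

## 2 Formal definition of the model

An instance $I$ has $n$ students and $n$ projects, together called *agents*. Each project has its own lecturer, whose preferences we attribute to the project, and all capacities are 1. Acceptable pairs are called *edges*. An edge *blocks* a matching $M$ if each of its ends is unmatched or strictly prefers it to its edge in $M$. The matching is *stable* if no edge blocks it. Its *deficiency* is $n-|M|$, and it is *complete* if this is 0.

In the random instance, each student-project pair is an edge independently with probability $q=d/n$. Each end $v$ of each edge $f$ independently receives a uniform *score* $x_v(f)\in[0,1]$ and a *tie bit*. The bit is 1 with probability $t_s$ at a student and $t_l$ at a project. An agent lists its edges by increasing score, best first. An entry is tied with the next exactly when its bit is 1. This is essentially the generator of [8].

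Let $I^*$ be the strict instance defined by the scores. Given only the lists of $I$, we can sample the scores from their conditional distribution by ordering each tie at random and handing out sorted uniform numbers. So $I^*$ is the result of random tie-breaking, and an algorithm may assume that it knows the scores.

Throughout, $d=\Omega(\ln n)$, $d=o(\ln^2n)$ and $\alpha=\sqrt d$. Hence $e^{\alpha}=n^{o(1)}$, while $e^{\varepsilon\alpha}$ exceeds every power of $\ln n$ for fixed $\varepsilon>0$. A probability is *negligible* if it is $n^{-\omega(1)}$.

The constant $\xi$ will arise as a fixed point.

**Proposition 2.** *Let $t\in[0,1)$ and $\tau=t/(1-t)$. For $0<z\le1$ define*
$$F(z)=\frac{1-e^{-\rho}}{\rho},\qquad \rho=\frac1{z(1+\tau z)}.$$
*Then $F$ is continuous and increasing, $F(z)>z$ for $z<\xi(t)$, and $F(z)<z$ for $z>\xi(t)$.*

*Proof.* Continuity and monotonicity are clear. If $F(z)=z$, then $1+\tau z=1/(1-e^{-\rho})$, so $\tau=\rho e^{-\rho}/(1-e^{-\rho})^2$. This is equation (1), so $z=\xi(t)$. Finally $F(1)<1$, and if $\tau>0$ then $F(z)>z$ for small $z$. ∎

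A matching is *internally stable* if no edge between two matched agents blocks it, a notion due to Tan [18]. The following standard argument shows that it suffices to find a large matching of this kind.

**Proposition 3.** *From an internally stable matching $M$ we can compute in polynomial time a stable matching $M'$ with $|M'|\ge|M|$.*

*Proof.* Break ties so that each edge of $M$ is first in its tie at both ends. Then $M$ remains internally stable. Let $M'$ be stable in this strict instance [7], and hence in $I$.

If $|M'|<|M|$, there is an alternating path $v_0v_1\dots v_{2k+1}$ whose first and last edges lie in $M$ and whose ends are unmatched in $M'$. As $v_0v_1$ does not block $M'$, agent $v_1$ prefers $v_2$ to $v_0$. As $v_1v_2$ does not block $M$, agent $v_2$ prefers $v_3$ to $v_1$. Continuing, we find that the last edge blocks $M'$, a contradiction. ∎

## 3 Random tie-breaking

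Given a matching $M$, the *threshold* $h_v$ of an agent $v$ is the score of its edge in $M$, or 1 if it is unmatched. We say that $v$ *wants* an edge $f$ if $x_v(f)<h_v$. Then $M$ is stable in $I^*$ exactly when no edge is wanted by both ends.

For a fixed $M$ and $a,b>0$, the *planted law* $P_{M,a,b}$ generates an instance as follows.

- The pairs of $M$ are edges. Matched agents have independent thresholds in $[0,1]$, with density proportional to $e^{-ax}$ for students and to $e^{-bx}$ for projects.
- Given the thresholds, every other pair is drawn independently as in Section 2, conditioned on not being an edge wanted by both ends.
- Tie bits are drawn as in Section 2.

Write $u=n-|M|$. The law is *regular* if $\frac12ne^{-\alpha}\le u\le2ne^{-\alpha}$ and $|a-\alpha|,|b-\alpha|\le e^{-\alpha/2}$.

The next lemma lets us work under a regular planted law. It starts from the integral formula of Knuth [12] and Pittel [16]. Transfer from planted models is a familiar device in random constraint satisfaction [1].

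**Lemma 4.** *For any measurable set $\mathcal B$ of pairs $(I,M)$, the probability that $I^*$ has a stable matching $M$ with $(I,M)\in\mathcal B$ is at most*
$$o(1)+n^{o(1)}\sup P_{M,a,b}\big((I,M)\in\mathcal B\big),$$
*where the supremum is over regular laws.*

*Proof.* W.h.p. all scores exceed $n^{-2}$. Also, w.h.p. every maximal matching has size $m\ge n/2$, because the expected number of pairs of $\lceil n/2\rceil$-sets with no edge between them is at most $4^ne^{-dn/4}$. We bound the expected number of stable $M$ with $(I,M)\in\mathcal B$ under these restrictions.

Let $X$ and $Y$ be the sums of the thresholds of all students and of all projects. The event that a fixed $M$ of size $m$ is stable, with given thresholds, has density
$$q^m\prod_{sp\notin M}(1-qh_sh_p)\le q^me^{-qXY+qX}.\tag{2}$$
Given this event and the thresholds, the rest of the instance is distributed as under a planted law.

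Take $a$ and $b$ to be the points of the grid $\{e^{k/\sqrt n}:k\in\mathbb Z\}$ nearest to $m/X$ and $m/Y$. Only polynomially many triples $(u,a,b)$ arise. Put
$$\beta_a=\binom nu e^{-au}(1-e^{-a})^m,\qquad y=\frac{qXY}m=\big(1+O(n^{-1/2})\big)\frac{qm}{ab}.$$
The planted density of the thresholds is $\binom nu^2(ab)^me^{-aX-bY}/(\beta_a\beta_b)$. There are $\binom nu^2m!$ matchings of size $m$. We have $m!=O(\sqrt n)(m/e)^m$, and the choice of grid gives $a^{-m}e^{aX}\le e(eX/m)^m$, and likewise for $b$. So the number of matchings, multiplied by the ratio of (2) to the planted density, is at most
$$W=O(\sqrt n)\,(ye^{1-y})^m\,e^{qX}\beta_a\beta_b .$$
It remains to sum the largest value of $W$ over the triples.

Let $\eta=n^{-1/2}\ln n$. Call a triple *central* if
$$|qm/(ab)-1|\le\eta,\qquad|u/n-e^{-a}|\le\eta,\qquad|u/n-e^{-b}|\le\eta .$$
For any other triple, one of $(ye^{1-y})^m$, $\beta_a$ and $\beta_b$ is $e^{-\Omega(\ln^2n)}$, using Hoeffding's inequality for the last two. Since $qX\le d=o(\ln^2n)$, these triples contribute $o(1)$.

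For a central triple, $ab=(1+O(\eta))\,d\,(1-u/n)$. Thus $\min(a,b)\le2\alpha$, and $|e^{-a}-e^{-b}|\le2\eta$ gives $|a-b|\le n^{-1/2+o(1)}$. Hence $a^2\ge d/3$ and
$$|a^2-d(1-e^{-a})|\le n^{-1/2+o(1)}.$$
The function inside the modulus has derivative at least 1 in this range. So $a$ lies in a fixed interval of length $n^{-1/2+o(1)}$, and $a=\alpha+O(\alpha e^{-\alpha})$. The same holds for $b$.

Central triples therefore give regular laws, and there are at most $n^{1/2+o(1)}$ of them. For each, $qX=O(\alpha)$, and the binomial probabilities $\beta_a,\beta_b$ are $O((ne^{-\alpha})^{-1/2})$. So $W\le n^{-1/2+o(1)}$, and the sum is $n^{o(1)}$. ∎

In particular, random tie-breaking w.h.p. has deficiency $\Theta(ne^{-\sqrt d})=n^{1-o(1)}$, in agreement with [10].

## 4 The repair algorithm

### 4.1 Introduction and preliminary definitions

The algorithm starts from a stable matching $M_0$ of $I^*$. It matches each unmatched agent by a local rearrangement. This frees other agents, but the lower parts of their lists are still unexplored. Ties then allow the freed students and the freed projects to be steered towards one another.

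Thresholds and all the terms below refer to $M_0$. A *couple* is a pair of agents matched together in $M_0$. We define moves for students. Moves for projects are defined by exchanging the two sides.

**Moves and obstacles.** A *move* $(s,g)$ consists of a matched student $s$ and an edge $g\notin M_0$ at $s$. It is *easy* if $s$ wants $g$, and *hard* otherwise. A hard move has the following *obstacles*:

- the *home* obstacle, which is the $M_0$-edge of $s$;
- the *foreign* obstacles, which are the edges $f=sp$ with $x_s(f)<x_s(g)$ that $p$ wants.

A *candidate* for an obstacle $f=sp$ is a move $(s',g')$ such that $g'\ne f$ is an edge at $p$ which $p$ likes at least as much as $f$. It is *early* if $x_p(g')<x_p(f)$. A foreign obstacle is *harmless* if $p$ ties it with its $M_0$-edge. The home obstacle is *seeded* if the next edge on the list of $p$ is tied with it and gives an easy move.

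**Certificates.** An easy move is its own *certificate*. A certificate for a hard move consists of that move and, for each obstacle that is not harmless, a certificate for one of its candidates.

To *apply* a certificate, we add the edges of all its moves and remove the $M_0$-edges that meet them. When no couple is used twice, this *frees* the former partner of each student making an easy move. It also frees the former partner of each project rematched at a foreign obstacle. Counting the moves shows that one more project than student is freed.

**Tests.** A *test* searches for a certificate of a move. To *open* an agent is to read its list. Every test accepts an easy move at once, and the test $T_0$ rejects every hard move.

From a test $T$ we build tests $T^+$ and $T^{(\ell)}$, with $T^{(0)}=T$. Each new test first runs $T$ and accepts if $T$ does. Otherwise it opens $s$ and the projects of its obstacles, runs $T$ on every candidate, and continues as follows.

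- $T^+$ accepts if every obstacle is harmless or has an accepted candidate.
- $T^{(\ell+1)}$ calls an obstacle *stubborn* if it is not seeded and has no early candidate accepted by $T$. It accepts if no obstacle is stubborn, and rejects if two or more are. If exactly one is stubborn, it runs $T^{(\ell)}$ on that obstacle's early candidates and accepts if one is accepted.

Put
$$N=\lceil d^{0.45}\rceil,\qquad Q=\lceil\exp(d^{0.46})\rceil,\qquad B=\lceil e^{0.6\alpha}\rceil.$$
Starting from $T_0$, replace $T$ by $T^{(\lceil d\rceil)}$ a total of $N$ times, and then by $T^+$ a further $N$ times. The test $T^*$ is the result, modified to reject rather than make more than $Q$ calls and openings in total.

About $ne^{-\alpha}$ agents need repair, so it matters that each search has size only $e^{o(\alpha)}$. The tests $T^{(\ell)}$ achieve this by following long paths with little branching. This imitates Newton's method for recursive equations, as interpreted through derivation trees in [6].

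**Clean openings.** The algorithm keeps a set of *seen* agents. When $v$ is first opened, the couples of all its neighbours become seen. The opening is *clean* if all these neighbours were previously unseen, apart from the partner of $v$ and the agent from which the search arrived at $v$.

**Escape trees.** The *escape tree* of a freed agent has that agent as its root. Its unopened vertices are called *tips*. It grows by repeatedly opening a tip $w$, which is regarded as reached from its partner.

Suppose that the opening is clean and that some edge at $w$ is wanted by its other end. Select the first such edge on the list of $w$. Select the next edge on the list too, if it is tied with the first and is also wanted by its other end. The partners of the other ends of the selected edges become the children of $w$. In all other cases $w$ has no children.

The tree *succeeds*, and stops growing, if it reaches $B$ tips within $Bd$ openings. Otherwise it fails. To *shift* the root to a tip, we match each earlier vertex on the path to that tip along the selected edge leading to the next vertex. This leaves the tip free in place of the root.

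**Links.** The *window* of a tip $w$ is the interval $(h_w,h_w+1/d)$. The tip is *good* if no edge from $w$ to a non-tip has its score at $w$ in the window. A *link* is an edge between good tips whose scores lie in the windows at both ends. An edge between tips is *isolated* if it meets no other edge between tips.

### 4.2 Description of the algorithm

Algorithm **Repair** takes $I$ and $d$ and performs four steps.

1. Draw the scores and compute a stable matching $M_0$ of $I^*$. Mark as seen all unmatched agents and all couples that contain a threshold above $\frac12$.
2. For each agent $v$ unmatched in $M_0$, go through the agents $w$ of the other side in a fixed order until $v$ is *repaired*. If $w$ is unseen, check whether $vw$ is an edge; this is a *trial*. If it is an edge, mark the couple of $w$ as seen and make an *attempt*:
   - Run $T^*$ on $(w,vw)$, giving up at the first unclean opening.
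   - If $T^*$ accepts, grow an escape tree for each agent that its certificate would free.
   - If all these trees succeed, apply the certificate, keep the trees and declare $v$ repaired.

   Agents remain seen after a failed attempt.
3. Form the bipartite graph $H$ on the kept trees, joining two trees if there is an isolated link between them. Only tips of kept trees count as tips here. Find a maximum matching of $H$. For each of its edges, shift the two roots to the ends of a corresponding link and add the link. Call the result $M$.
4. Return the stable matching obtained from $M$ by Proposition 3.

### 4.3 Example of a repair

Suppose that part of an instance is as follows, with brackets marking a tie and $M_0$ in bold.

| Student | List | Project | List |
|---|---|---|---|
| $s_1$ | $\boldsymbol{p_1}\ p_0$ | $p_0$ | $s_1$ |
| $s_2$ | $p_1\ \boldsymbol{p_2}$ | $p_1$ | $(\boldsymbol{s_1}\ s_2)$ |
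| | | $p_2$ | $\boldsymbol{s_2}\ \dots$ |

The move of $s_1$ to the unmatched project $p_0$ is hard. Its only obstacle is $s_1p_1$, which is seeded by the easy move of $s_2$ to $p_1$. Applying this certificate matches $s_1p_0$ and $s_2p_1$, and frees $p_2$. The size has not changed. However, no student wanted $p_0$, whereas the rest of the list of $p_2$ has yet to be tried.

## 5 Repair algorithm correctness proofs

### 5.1 Introduction

Section 5.2 analyses the tests on a branching process. Sections 5.3 and 5.4 establish stability and the running time for every input. Section 5.5 bounds the deficiency on random instances. In Sections 5.2 and 5.5 we assume $t>0$.

### 5.2 Proofs of preliminary results

In the *ideal tree*, the members of a couple have independent thresholds, exponentially distributed with rate $\alpha$. Besides its $M_0$-edge and the edge by which it was reached, each agent has a Poisson($d$) number of *raw* edges. These lead to new couples and have independent uniform scores and the usual tie bits. Raw edges wanted by both ends are deleted.

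A *random move* $(s,g)$ has $s$ in a new couple and $x_s(g)$ uniform. Thus the raw edges at a project carry independent random moves. The *yield* of a test is the probability that a random move is hard and accepted. Its *cost* $C(T)$ is its expected number of calls and openings on a random move.

We treat moves of students, and put $\tau=t_l/(1-t_l)$ and $\delta=\exp(-d^{1/4})$. Let $T$ have yield $z$ and write $r=z+1/\alpha$, so that $\alpha+dz=dr$. We use three facts.

**(A)** The move is hard when $L=x_s(g)-h_s$ is positive. The density of $L$ at $\lambda\in(0,1)$ is $1-e^{-\alpha(1-\lambda)}$. Writing $\mathbb E^+$ for expectation restricted to $L>0$, we get
$$\mathbb E^+[e^{-L/r}]\le r,\qquad\mathbb E^+[Le^{-L/r}]\le r^2,$$
with equality up to $O(\delta)$ when $z\le d^{-1/3}$.

**(B)** At scores below a project's threshold the easy moves have been deleted, and accepted moves occur at rate $dz$. Given $L$, foreign obstacles with project score $y$ form a Poisson process of intensity $Ld\,e^{-\alpha y}$. So the number of stubborn foreign obstacles is Poisson with mean
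$$L\int_0^1d\,e^{-dry}\,\mathrm dy=L/r+O(\delta).$$

**(C)** The home obstacle is independent of $L$ and of the foreign obstacles. It has no accepted early candidate with probability $\alpha/(\alpha+dz)+O(\delta)=1/(\alpha r)+O(\delta)$. Given a project threshold of at most $\frac12$ and the earlier part of the project's list, it is seeded with probability $t_l/\alpha+O(\delta)$. So it is stubborn with probability $A+O(\delta)$, where
$$A=\frac{1-t_l/\alpha}{\alpha r},\qquad(1-A)\,r=z+\frac{t_l}{d}.$$

We first show that each stage in the construction of $T^*$ multiplies the cost by only a polynomial in $d$.

**Proposition 5.** *$C(T^+)=O(d^2)\,C(T)$ and $C(T^{(\lceil d\rceil)})=O(d^3)\,C(T)$.*

*Proof.* The projects adjacent to $s$ have $O(d^2)$ raw edges in expectation, each carrying an independent random move. This proves the first bound. It also bounds all the work of $T^{(\ell+1)}$ except its calls to $T^{(\ell)}$.

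Such a call on an edge $g'$ requires an obstacle $f=sp$, with $g'$ before $f$ at $p$, that is the only stubborn obstacle when $g'$ is ignored. We apply the Mecke formula [13]. It says that an expected sum over the points of a Poisson process equals the integral, against the intensity, of the expected term for one point added to the process.

The raw edges before score $y$ have total intensity $d\cdot y$. So the calls cost at most $J\,C(T^{(\ell)})$, where, with $h$ exponential of rate $\alpha$,
$$J=\mathbb E^+[e^{-L/r}]\Big(1-\frac{t_l}\alpha\Big)\mathbb E[dh\,e^{-dzh}]+(1-A)\,\mathbb E^+[Le^{-L/r}]\int_0^1d^2y\,e^{-dry}\,\mathrm dy+O(\delta).$$
The two terms correspond to $f$ being home or foreign. We have $\mathbb E[dh\,e^{-dzh}]=1/(\alpha r^2)$, and the integral is at most $1/r^2$. By (A), $J\le A+(1-A)+O(\delta)$. Thus
$$C(T^{(\ell+1)})\le O(d^2)\,C(T)+(1+O(\delta))\,C(T^{(\ell)}),$$
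which gives the second bound. ∎

The next two propositions show how the stages raise the yield, first when it is small and then up to $\xi(t_l)$.

**Proposition 6.** *For large $d$, if $z\le d^{-1/3}$ then $T^{(\lceil d\rceil)}$ has yield at least $z+\frac12\sqrt{t_l}\,d^{-3/4}$.*

*Proof.* Let $T^{(\ell)}$ have yield $z+\Delta_\ell$, and put $r'=r+\Delta_\ell$. Call an obstacle *very stubborn* if it is stubborn with $T^{(\ell)}$ in place of $T$. Such an obstacle is also stubborn, and (B) and (C) apply to it with $r'$ and $Ar/r'$ in place of $r$ and $A$.

The test $T^{(\ell+1)}$ accepts a hard move in each of two disjoint cases:

- No foreign obstacle is stubborn, and the home obstacle is not very stubborn.
- The only stubborn obstacle is foreign, and it is not very stubborn.

By (A), (B) and (C), their total probability is, up to $O(\delta)$,
$$\Big(1-\frac{Ar}{r'}\Big)r+(1-A)\Big(\frac1r-\frac1{r'}\Big)r^2=(1-A)r+\frac{r\Delta_\ell}{r'} .$$
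Hence
$$\Delta_{\ell+1}\ge\frac{t_l}d+\frac{r\Delta_\ell}{r+\Delta_\ell}-O(\delta).$$
The second fraction increases with $\Delta_\ell$ and is at least $\Delta_\ell-\Delta_\ell^2/r$. With $\Delta^*=\frac12\sqrt{t_lr/d}$, it follows that
$$\Delta_{\ell+1}\ge\min(\Delta_\ell,\Delta^*)+\frac{t_l}{2d}.$$
So $\Delta_{\lceil d\rceil}\ge\Delta^*$. The claim follows since $r\ge d^{-1/2}$. ∎

**Proposition 7.** *For each $\varepsilon>0$ there is $\kappa>0$ such that, for large $d$, if $d^{-1/3}\le z\le\xi(t_l)-\varepsilon$ then $T^+$ has yield at least $z+\kappa z^2$.*

*Proof.* Consider the entries that follow a foreign obstacle $f$ in its tie at its project. If they include the $M_0$-edge, then $f$ is harmless. Until that edge is reached, they carry independent hard moves, each accepted with probability at least $z$. So these entries fail to deal with $f$ with probability at most
$$\sum_{k\ge0}(1-t_l)\,t_l^k(1-z)^k=\frac1{1+\tau z},$$
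whatever the earlier entries are.

By (B), the number of foreign obstacles that cause rejection is Poisson with mean at most $\rho L$, where $\rho=1/(r(1+\tau z))$. By (C), the home obstacle has an accepted candidate with probability at least $z/r-O(\delta)$. So the yield of $T^+$ is at least
$$z(1+\tau z)\,G-O(\delta),\qquad G=\int_0^1\rho e^{-\rho\lambda}\big(1-e^{-\alpha(1-\lambda)}\big)\,\mathrm d\lambda .\tag{3}$$

Let $z_0$ be a sufficiently small constant. For $d^{-1/3}\le z\le z_0$ we have $\rho\ge1/(4z)$, so
$$1-G\le e^{-\alpha/2}+e^{-\rho/2}\le\tau z/8.$$
Then (3) is at least $z+\tau z^2/2$. On $[z_0,\xi(t_l)-\varepsilon]$, expression (3) converges uniformly to $F(z)$ as $d\to\infty$. There $F(z)-z$ is bounded below by a positive constant, by Proposition 2. ∎

**Lemma 8.** *The yield of $T^*$ is at least $\xi(t_l)-o(1)$ for moves of students, and at least $\xi(t_s)-o(1)$ for moves of projects.*

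*Proof.* No stage lowers the yield. By Proposition 6, it exceeds $d^{-1/3}$ after $O(d^{5/12})$ stages of the first kind. By Proposition 7, each stage of the second kind then lowers $1/z$ by at least a positive constant until $z>\xi(t_l)-\varepsilon$. This takes $O(d^{1/3})$ stages. Both counts are less than $N$.

By Proposition 5, the cost before the limit $Q$ is imposed is $\exp(O(d^{0.45}\ln d))=o(Q)$. By Markov's inequality, the limit reduces the yield by $o(1)$. The case of projects is symmetric. ∎

### 5.3 Stability

**Lemma 9.** *The set $M$ formed in Step 3 is an internally stable matching. Hence the output is stable and has size at least $|M|$.*

*Proof.* Each altered couple was unseen until a trial or a clean opening met one of its members, which we call its *entry agent*. So no couple is used twice, within one attempt or across attempts, and $M$ is a matching.

Call an agent *lowered* if it makes a hard move in an applied certificate, or is a tree vertex on a shifted path (including the tip). By construction, every other agent matched in $M$ likes $M$ at least as much as $M_0$.

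We claim that no edge outside $M$ joins two lowered agents. A couple contains at most one lowered agent. Two lowered tips can be joined only by their own link, because that link is isolated. Now let $v$ be lowered and not a tip, and let $f=vw$ lie outside $M\cup M_0$. Since $v$ was opened cleanly, $w$ became an entry agent through $f$. An entry agent is lowered only by making a hard move along the edge through which it was entered. As $f\notin M$, agent $w$ is not lowered. This proves the claim.

Suppose that $f=vw$ blocks $M$ and that both ends are matched. If neither end were lowered, $f$ would block $M_0$. So exactly one end, say $v$, is lowered. Then $w$ wants $f$, and so $v$ does not. There are three cases.

- If $v$ made a hard move, then $f$ is a foreign obstacle. Either it is harmless, or $w$ is matched along a candidate for it. In both cases $w$ does not strictly prefer $f$ to its edge in $M$.
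- If $v$ is a tree vertex other than a tip, it is matched along the first edge wanted by its other end, or along an edge tied with that one. So $v$ does not strictly prefer $f$.
- If $v$ is a tip, then $x_v(f)$ lies in its window. Since $v$ is good, $w$ is a tip, and so the link of $v$ is not isolated.

Each case is a contradiction. Proposition 3 gives the second statement. ∎

### 5.4 Time complexity and termination

There is at most one attempt per edge. A certificate found by $T^*$ frees at most $2Q$ agents, because the project of each of its foreign obstacles has been opened. An attempt therefore makes at most $Q+2QBd=n^{o(1)}$ calls and openings. The rest of the algorithm is two runs of the Gale–Shapley algorithm and one bipartite matching computation. So the running time is polynomial.

### 5.5 Performance guarantee

#### 5.5.1 Exposing the instance

We run the algorithm from $M_0$ under a regular planted law $P_{M_0,a,b}$.

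Divide the positive quadrant into square *cells* of side $e^{-\alpha}$, and place each couple in the cell containing its pair of thresholds. The planted law of this pair is within total variation distance $O(e^{-\alpha/2})$ of the ideal law. Only $n^{o(1)}$ cells meet $[0,1]^2$. So by Hoeffding's inequality, except with negligible probability,
$$\sum_{\text{cells}}\Big|\frac{\text{number of couples in the cell}}n-\text{ideal probability of the cell}\Big|=O(e^{-\alpha/2}).\tag{4}$$

Fix thresholds satisfying (4). The pairs outside $M_0$ are now independent, and each is an edge with probability at most $q$. A trial exposes one pair. Opening $v$ exposes all pairs containing $v$, with their scores, and the tie bits at $v$.

We stop the analysis if an agent with more than $d^2$ edges is found, which has negligible probability. Until then there are at most $2ud^2$ attempts. By (4), $O(ne^{-\alpha/2})$ agents are seen initially. So the number of seen agents never exceeds $\sigma n$, where
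$$\sigma=e^{-0.4\alpha+o(\alpha)}.$$

**Proposition 10.** *Suppose that $v$ is opened when no edge at $v$ has been exposed other than its $M_0$-edge and the edge of arrival. The opening can be coupled with that of an ideal agent whose couple lies in the same cell, so that the following hold with probability at least $1-e^{-\alpha/3}$.*

- *The opening is clean, and $v$ has at most $d^2$ edges.*
- *In both processes the new edges have the same scores, lead to couples in the same cells, and are wanted by the same ends. The tie bits at the opened agent also agree.*

*Proof.* A new edge to a seen agent appears with probability at most $d\sigma$. For an unseen $w$, the law of the pair $vw$ is within $O(q^2)$ of the following: create a raw edge with probability $q$, and delete it if both ends want it.

By Poisson approximation and (4), the raw edges, marked with their scores and cells, can be coupled with the ideal ones with error $O(nq^2+d\sigma+de^{-\alpha/2})$. Corresponding thresholds differ by at most $e^{-\alpha}$, so a score falls between them with probability $O(de^{-\alpha})$. The sum of these errors and the probability of a large degree is less than $e^{-\alpha/3}$. ∎

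#### 5.5.2 Repairing the unmatched agents

**Lemma 11.** *For each agent unmatched in $M_0$, the probability that it is not repaired and the analysis has not stopped is at most $e^{-(\xi(t)-o(1))d}$.*

*Proof.* A *collision* occurs when an opening exposes an edge to an agent that became seen earlier in the same attempt. An attempt involves $n^{o(1)}$ agents, so it has a collision with probability $n^{-1+o(1)}$. Until a collision occurs, Proposition 10 applies to every opening of the attempt. In particular, $T^*$ behaves as on the ideal tree with probability $1-o(1)$, since $Qe^{-\alpha/3}=o(1)$.

Next consider an escape tree. Its vertices have thresholds at most $\frac12$. In the ideal tree, the edges beyond an agent's threshold occur at rate $d$. Each is wanted by its other end independently with probability $(1-e^{-\alpha})/\alpha$. So, given the past, an opened vertex has no children with probability at most $2e^{-\alpha/3}$, and two children with probability at least $t/(2\alpha)$.

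The first $d^2$ openings thus all produce children, except with probability $O(d^2e^{-\alpha/3})$. For each $k\ge d^2$, Chernoff's bound shows that the first $k$ openings include at least $tk/(3\alpha)$ with two children and at most $tk/(12\alpha)$ with none, except with probability $e^{-\Omega(k/\alpha)}$. On these events the tree survives and has at least $tk/(4\alpha)$ tips after $k\ge d^2$ openings, so it succeeds. Hence all the trees of an attempt, of which there are at most $2Q$, succeed with probability $1-o(1)$.

Let $\gamma_w$ be the ideal yield of $T^*$ conditioned on the moving agent's couple lying in the cell of the couple of $w$. A trial at $w$ finds an edge with score $x>h_w$ at $w$ with density at least $q$. It therefore leads to a repair with conditional probability at least $q(\gamma_w-o(1))$, uniformly in $w$ and in the past.

If the agent is never repaired, all but at most $\sigma n$ agents of the other side are tried. By (4) and Lemma 8, the conditional probabilities then sum to at least $(\xi(t)-o(1))d$. Finally, the indicator that no repair has occurred, multiplied by the exponential of the sum so far, is a supermartingale, because $(1-x)e^x\le1$. The bound follows. ∎

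#### 5.5.3 Pairing the freed agents

**Lemma 12.** *Except with negligible probability, if each side of $H$ has at least $u/2$ trees, then $H$ has a matching that covers its smaller side.*

*Proof.* There are at most $4uQ$ trees and at most $\sigma n$ tips.

*Good tips.* When a tree is completed, its tips have no exposed edges outside $M_0$. Indeed, each was unseen until it joined the tree, and only agents of its own side have been opened since. In the rest of Step 2, at most $B\sigma n$ pairs at these tips are exposed. Each is an edge with conditional probability at most $q$. So at most $B/10$ of the tips acquire an edge, except with probability $e^{-\Omega(B)}$.

Now expose all remaining pairs between tips and non-tips. Each tip that has acquired no edge is good independently, with probability at least $(1-(1+o(1))/n)^n>\frac13$. So, except with negligible probability, every tree has at least $B/4$ good tips. The pairs of tips are still unexposed.

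*Few edges between tips fail to be isolated.* The expected number of such edges at a given tree, isolated or not, is at most $qB\sigma n=e^{0.2\alpha+o(\alpha)}$. So, except with negligible probability, every tree has at most $K=e^{0.25\alpha}$ of them.

Fix a tree and expose the pairs at its tips last, one at a time. Call such a pair *risky* if one of its ends already has an edge to a tip. While the bound $K$ holds, the number of risky pairs is at most
$$K\sigma n+B\cdot4uQK\le ne^{-0.15\alpha+o(\alpha)}.$$
The number of risky edges is thus dominated by a binomial variable of mean $o(1)$, and is less than $d^2$ except with negligible probability. A non-isolated edge at the tree is either risky or is the first edge found at an end of a later risky edge. So every tree has at most $3d^2$ non-isolated edges, except with negligible probability.

*The matching.* Let the sides of $H$ have sizes $k_1\le k_2$. If there is no matching of size $k_1$, König's theorem gives two non-empty families of trees, on opposite sides, with total size $k_2+1$ and no isolated link between them.

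Let the smaller family have $j$ trees. The larger has at least $u/4$ trees and omits fewer than $j$ trees of its side. So there are at most $2n^{2j}$ choices of the two families. Each pair of good tips on opposite sides is a link independently with probability at least $q/d^2$. The expected number of links between the families is therefore at least
$$j\cdot\frac u4\cdot\frac{B^2}{16}\cdot\frac q{d^2}\ge j\,e^{0.2\alpha-o(\alpha)}.$$
By Chernoff's bound there are more than $3jd^2$ links, except with probability $\exp(-je^{0.1\alpha})$. In that case one of them is isolated. A union bound over $j$ and the families completes the proof. ∎

#### 5.5.4 Proof of the performance guarantee

**Theorem 13.** *Let $t>0$, $d=\Omega(\ln n)$ and $d=o(\ln^2n)$, and fix $0<\varepsilon<\xi(t)$. W.h.p. the output of Algorithm Repair on the random instance has deficiency less than $ne^{-(\xi(t)-\varepsilon)d}$.*

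*Proof.* First work under a regular planted law. Let $R_S$ and $R_P$ count the unrepaired students and projects. By Lemma 11 and Markov's inequality,
$$R_S+R_P<ne^{-(\xi(t)-\varepsilon)d}\le u/2,$$
except with probability $n^{-\Omega(1)}$.

Let $k_S$ and $k_P$ count the freed students and projects. Each repair frees at least one agent on the side of the repaired agent, so $k_S,k_P\ge u/2$. The two sides have equally many unmatched agents after Step 2, so $k_S+R_S=k_P+R_P$. By Lemma 12, Step 3 enlarges the matching by $\min(k_S,k_P)$. The deficiency of $M$ is therefore $\max(R_S,R_P)$, and by Lemma 9 the output is no smaller than $M$.

The failure probability is thus $n^{-\Omega(1)}$, uniformly over regular laws. Now apply Lemma 4 to the set of pairs $(I,M_0)$ from which the algorithm fails. ∎

## 6 Lower bound for all stable matchings

We show that many agents are unmatched in every stable matching for reasons visible within a bounded distance. The argument uses iterated deletion of edges, in the spirit of the preprocessing in [15].

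**Theorem 14.** *Let $d=c\ln n$ for a constant $c>0$ with $c\,\xi(t_l)<1$, and fix $\varepsilon>0$. W.h.p. at least $n^{1-c\xi(t_l)-\varepsilon}$ projects of the random instance are unmatched in every stable matching. The same holds for students, with $t_s$ in place of $t_l$.*

*Proof.* Call every edge *0-viable*. Call an edge $f=sp'$ *$k$-fatal* if $p'$ has no other $k$-viable edge that it likes at least as much as $f$. Call an edge $g=sp$ *$(k+1)$-viable* if $s$ strictly prefers no $k$-fatal edge to $g$.

By induction, every edge $g=sp$ of a stable matching is $k$-viable for all $k$. Indeed, if $s$ strictly prefers $f=sp'$ to $g$, then $p'$ is matched along another edge that it likes at least as much as $f$. So a project with no $k$-viable edge is always unmatched.

Consider the branching process rooted at a project in which each agent has a Poisson($d$) number of further edges, with scores and tie bits as in Section 2. Let $z_k$ be the probability that an edge from a project to a child is $k$-viable. We claim that $z_k\to F^k(1)$ as $d\to\infty$, where $F^k$ is the $k$th iterate of $F$ with $\tau=t_l/(1-t_l)$.

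Assume this for $k$, and write $z=z_k$ and $\rho=1/(z(1+\tau z))$. Take an edge from a student to a child project, with score $y$ at the project. No earlier entry on the project's list is $k$-viable with probability $e^{-dzy}$. Independently, no later entry in its tie is $k$-viable with probability
$$\sum_{j\ge0}(1-t_l)\,t_l^j(1-z)^j+o(1)=\frac1{1+\tau z}+o(1),$$
uniformly for $y\le\frac12$. Integrating over $y$, we see that the edge is $k$-fatal with probability $(\rho+o(1))/d$.

The $k$-fatal edges below a student thus form a Poisson process of rate $\rho+o(1)$ in the student's score. The expected number of edges that the student ties with $g$ is $O(1)$, so one of them is $k$-fatal with probability $O(1/d)$. Therefore
$$z_{k+1}=\int_0^1e^{-\rho x}\,\mathrm dx+o(1)=F(z_k)+o(1),$$
which proves the claim.

By Proposition 2, $F^k(1)$ decreases to $\xi(t_l)$. Fix $k$ with $cF^k(1)<\min(1,c\xi(t_l)+\varepsilon)$. The root has no $k$-viable edge with probability
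$$\pi=e^{-dz_k}=n^{-cF^k(1)+o(1)}.$$

In the random instance, let $E_p$ be the event that $p$ has no $k$-viable edge and that all agents within distance $2k$ of $p$ have at most $d^2$ edges. This event is decided by a breadth-first search that opens $n^{o(1)}$ agents. By Poisson approximation, the search can be coupled with the branching process with error $n^{-1+o(1)}=o(\pi)$. This remains true after conditioning on a search from another project $p'$ that establishes $E_{p'}$ and does not reach $p$.

Let $Z$ count the projects for which $E_p$ holds. Then $\mathbb EZ=(1+o(1))n\pi$ and
$$\mathbb E[Z^2]\le\mathbb EZ\cdot\big(n^{o(1)}+(1+o(1))n\pi\big)=(1+o(1))(\mathbb EZ)^2 .$$
Chebyshev's inequality gives the result for projects. The case of students is symmetric. ∎

*Proof of Theorem 1.* Stability and the running time were shown in Sections 5.3 and 5.4. For part 1, apply Theorem 13 with $\varepsilon$ so small that $c(\xi(t)-\varepsilon)>1$. The deficiency is then less than 1. For part 2, the lower bound is Theorem 14, applied to the side with the smaller tie probability. The upper bound is Theorem 13 when $t>0$, and is trivial when $t=0$. ∎

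## 7 Future work

Theorem 1 concerns unit capacities and equal sides. It remains open to find the threshold for general SPA-ST, where lecturers offer several projects and there is spare capacity.

When only one side has ties, no constant multiple of $\ln n$ is a sufficient list length, but we have not determined the correct order. We have also not analysed the algorithm of [2] in this model. It would be interesting to know whether it, or any proposal algorithm that does not look ahead along chains of rejections, can assign every student when $d=o(\ln^2n)$.

Finally, our parameters were chosen for the proof and require very large $n$. Experiments could show whether shallow versions of the tests and escape trees help on instances of realistic size.
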